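\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}

\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\XX}{\mathbb X}
\newcommand{\Ss}{\mathbb S}
\newcommand{\Aff}{\mathbb A}
\newcommand{\R}{\mathbb R}
\newcommand{\bZ}{\bm Z}
\newcommand{\bS}{\bm S}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\GP}{\mathrm{GP}}
\newcommand{\Law}{\mathrm{Law}}

\title{Oblivious Data Streams with Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fair representation is normally learned once and then applied to every new record. Any dependence on the sensitive features that survives the learning step accumulates, and a long enough release exposes it with certainty. We show that this accumulation can be avoided. Under the usual assumption behind conditional mean embeddings, and with sensitive features that may be continuous, we construct an online mechanism that uses a finite sample to transform an infinite stream. The entire output is within total variation $\delta$ of being independent of the entire sequence of sensitive features, and each record has nearly the expected distortion that would be optimal if the distribution were known. The key step is a random update that turns a Gaussian estimate of an unknown conditional law into exactly independent outputs while keeping the estimate exactly Gaussian. For kernels with bounded eigenfunctions and eigenvalues of order $j^{-2\alpha}$, the smallest dependence attainable from $n$ examples is $n^{1/2-\alpha}$ up to logarithms. For several classes just outside the scope of bounded kernels we prove that the task is impossible.
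\end{abstract}

\section{Introduction}
Data about people often carry traces of sensitive features such as age, income or place of residence, and an algorithm that is given the data can pick these traces up. One remedy is to alter the data before anyone uses them. \citet{GK20} formulate this as an approximation problem: given non-sensitive features $X$ and sensitive features $S$, find $Z$ that is close to $X$ and independent of $S$. They solve a relaxation in a reproducing kernel Hilbert space (RKHS) with feature map $\phi$. Their oblivious feature $\phi(X)-E^S\phi(X)+E\phi(X)$ is uncorrelated with all functions of $S$, and the conditional expectation $E^S\phi(X)$ is estimated from a reference sample. They leave open whether complete independence can be reached, and how the estimation error affects what is later done with the data.

These two questions are linked. A user of oblivious data sees many records, and all of them were produced with the same estimation error. If a fitted transformation leaves any dependence in a single record, then the dependence between the released data set and the sensitive data set tends to its maximal value as records are added. This leads to the following question.
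\begin{center}
\emph{Can finitely many examples teach us to release arbitrarily many records,\\ so that the release as a whole is independent of the sensitive features?}
\end{center}
We show that the answer is yes, up to a total error that can be made as small as desired. The mechanism keeps a private noisy estimate of the conditional law of $X$ given $S$, and moves it at random after each record. The move rests on an elementary identity. Let $\mathsf n$ be the $\cN(p,\sigma^2)$ density with $p\ge0$, and let $\zeta$ be standard exponential. Then
\begin{equation}\label{eq:key}
x\mapsto\sqrt{(x^+)^2+2\sigma^2\zeta}\qquad\text{carries}\qquad (p+x^-)\,\mathsf n(x)\,dx\quad\text{to}\quad x^+\,\mathsf n(x)\,dx .
\end{equation}
The map does not involve $p$. It exchanges the unknown probability $p$ for the observable weight $x^+$, apart from a correction where $x<0$, and leaves the Gaussian factor intact. After the move, the record can be treated as an exact draw from the estimate. The estimate still has its original law and can be used again.

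\paragraph{Contributions.}
We assume that the functions $s\mapsto E(h(X)\mid S=s)$, for $h$ in the unit ball of an RKHS on the feature space, lie in a ball of a separable RKHS with bounded kernel on the sensitive space. No densities are needed, and the sensitive space may have any dimension.

Propositions~\ref{prop:cal} and~\ref{prop:stream} turn \eqref{eq:key} into a mechanism whose output is exactly i.i.d., whatever the sensitive features are, provided that it starts from an exactly Gaussian estimate. The estimation error is therefore incurred once, at the start.

Theorem~\ref{thm:main} is the main result. From a finite reference sample we obtain a mechanism for which the two infinite streams have $\beta$-dependence at most $\delta$. If the sample is large enough, the expected distortion of every record is within $\epsilon$ of the population optimum under complete independence. Theorem~\ref{thm:noref} removes the reference sample: all records are then protected, and the excess distortion tends to zero along the stream.

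Theorem~\ref{thm:lower} is a lower bound for all mechanisms. It yields the optimal rate in Corollary~\ref{cor:rate}, which for smooth kernels is faster than $n^{-1/2}$. It also shows that the kernel assumption cannot be replaced by mere learnability. For instance, under the Lipschitz condition on $[0,1]^d$ used by \citet[Proposition~6]{GK20}, the task is solvable if and only if $d=1$.

\paragraph{Related Work.}
When the distribution is known, the best independent approximation is obtained by transport to a Wasserstein barycenter \citep{FEL15,GOR19,CHZ20,DM22}. Our mechanism includes this transport step. For a real-valued score and finitely many groups, \citet{CS22} use ranks to give a finite-sample parity guarantee for one new record. In concept erasure, the linear problem has a closed-form solution \citep{BEL23}, while erasure for one kernel need not protect against another \citep{RAV22}. Recent nonlinear methods minimize kernel measures of dependence \citep{AKB25,SIM26}, and the guarantees of \citet{SIM26} assume that population independence is attained. All of these methods apply a fixed rule to new records.

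The closest precedents for exact joint independence are conditional probability integral transforms \citep{OQ73}, recursive residuals \citep{BDE75} and online conformal $p$-values \citep{VGS05}. They rely on exchangeability or on a sufficient statistic, as is available for finitely many groups or for Gaussian linear models. Neither is available in our model. Approximate substitutes have been developed for testing on a finite batch \citep{BJ22,KIM22}. We know of no earlier guarantee that covers an unbounded release with continuous sensitive features and a nonparametric conditional law.

Several ingredients are borrowed. The move in \eqref{eq:key} is the flight between two events of a piecewise deterministic sampler for a Gaussian \citep{PW12,BFR19}. A walk that keeps a Gaussian state invariant is used in discrepancy theory by \citet{LSS22}. Hiding an error of small RKHS norm under Gaussian process noise is due to \citet{HRW13}, and Lemma~\ref{lem:pot} is the information gain argument of \citet{SRI10}. Lemma~\ref{lem:sharp} is only a tool for the sharp rate. It is a comparison with a Gaussian experiment, in the tradition of \citet{GN98}, and uses signed kernels as \citet{LBP24} do. The smoothness threshold in our Hölder example is familiar from that theory \citep{BZ98}.

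\paragraph{Organization.}
Sections~\ref{sec:pre} and~\ref{sec:prob} set up the model and the problem. Section~\ref{sec:exact} gives the exact mechanism, and Section~\ref{sec:data} shows how to start it from data. Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:disc} discusses limitations. Proofs are collected in the appendices.

\section{Preliminaries}\label{sec:pre}
The features $X$ take values in a compact metric space $\XX$ with at least two points. On $\XX$ we have an RKHS $\cH$ that has a continuous feature map $\phi$ and is dense in $C(\XX)$. Distortion is measured by a continuous cost $c:\XX\times\XX\to[0,1]$ that vanishes exactly on the diagonal. After rescaling, $\|\phi(x)-\phi(z)\|^2$ and the squared distance are examples. The sensitive features $S$ take values in a standard Borel space $\Ss$ and have law $\mu$. For a vector $g$ we write $g^+$ and $g^-$ for its coordinatewise positive and negative parts, so that $g=g^+-g^-$.

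\paragraph{Dependence.}
Let $\TV(Q,Q')=\sup_D|Q(D)-Q'(D)|$. The $\beta$-dependence of two random elements is
\[
\beta(U,V)=\TV\bigl(\Law(U,V),\,\Law(U)\otimes\Law(V)\bigr).
\]
It bounds $|P(D\cap D')-P(D)P(D')|$ for all $D\in\sigma(U)$ and $D'\in\sigma(V)$. It does not increase when $U$ is processed further.

\paragraph{Conditional embeddings.}
Let $\cF$ be a symmetric convex set of functions on $\Ss$. We denote by $\cP(\cF)$ the set of laws $P(dx,ds)=P_s(dx)\mu(ds)$ such that
\[
\Bigl(s\mapsto \int h\,dP_s\Bigr)\in\cF+\R\qquad\text{for all }h\in\cH\text{ with }\|h\|\le1 .
\]
Conditioning on $S=s$ always refers to this version $P_s$. The main case is $\cF=\cG_R$, the ball of radius $R$ in a separable RKHS $\cG$ on $\Ss$ whose feature map $\varphi$ is measurable and satisfies $\|\varphi(s)\|\le1$. This is the standard assumption for conditional mean embeddings \citep{SON09,KSS20}. We assume that $\cG$ contains the constants, which can be arranged by averaging its kernel with the constant kernel.

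Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $E(\varphi(S)\otimes\varphi(S))$ and put
\[
\gamma(t)=\sum_j\log(1+t\lambda_j).
\]
This function is nondecreasing, and $\gamma(at)\le a\gamma(t)$ for $a\ge1$. Since $\sum_j\lambda_j\le1$, dominated convergence gives $\gamma(t)/t\to0$ as $t\to\infty$.

\paragraph{Gaussian processes.}
We write $\GP(f,\Gamma)$ for the law of a Gaussian process on $\Ss$ with mean $f$ and covariance $\Gamma$. Our processes are evaluated only at countably many sensitive features, on which we may condition. For a bounded, positive and boundedly invertible operator $V$ on $\cG$, let $\Gamma_V(s,s')=\langle\varphi(s),V^{-1}\varphi(s')\rangle$. The Cameron--Martin formula and Pinsker's inequality give
\begin{equation}\label{eq:cm}
\TV\bigl(\GP(f,\Gamma_V),\GP(f',\Gamma_V)\bigr)\le\tfrac12\|V^{1/2}(f-f')\|,\qquad f,f'\in\cG .
\end{equation}

\section{Problem Formulation}\label{sec:prob}
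If $P$ were known, the smallest distortion compatible with complete independence would be
\[
D^*(P)=\inf\{E\,c(X,Z): Z\text{ is $\XX$-valued and independent of }S\},
\]
where $Z$ may use additional randomness. We want to match this value without knowing $P$.

\begin{defn}[Mechanism]
A mechanism receives a reference sample of i.i.d.\ pairs from $P$ and then an independent i.i.d.\ stream $(X_i,S_i)_{i\ge1}$. After seeing the $i$th pair it releases $Z_i\in\XX$. It may randomize, and it keeps the reference sample and its internal state private. We write $\bZ=(Z_i)_{i\ge1}$ and $\bS=(S_i)_{i\ge1}$.
\end{defn}

\begin{prob}\label{prob:main}
Given $\epsilon,\delta>0$, find a mechanism with a finite reference sample such that, for every $P\in\cP(\cF)$,
\[
\beta(\bZ,\bS)\le\delta\qquad\text{and}\qquad \sup_{i\ge1}E\,c(X_i,Z_i)\le D^*(P)+\epsilon .
\]
\end{prob}
The first requirement passes to everything computed from the release, such as kernel matrices of any size. It also forces $E\,c(X_i,Z_i)\ge D^*(P)-\delta$, as one sees by maximally coupling $Z_i$, given $S_i$, with a draw from its marginal law. Thus $D^*(P)$ is the right benchmark.

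\paragraph{Fixed rules.}
Suppose that a possibly randomized rule is fitted to the reference sample and then applied to each record separately. Given the rule, the pairs $(Z_i,S_i)$ are i.i.d., and their empirical law converges to their common law. If $\bS$ is replaced by an independent copy, the limit is a product law. Hence $\beta(\bZ,\bS)$ is at least the probability that the fitted rule fails to give \emph{exact} independence. It does not help that the remaining dependence is small.

\paragraph{Reduction to labels.}
We represent $X$ by a random label $A\in\{1,\dots,K\}$. Let $\Delta$ be the probability simplex in $\R^K$. Given points $x_1,\dots,x_K\in\XX$ and $p,\nu\in\Delta$, let $W(p,\nu)$ be the minimum of $\sum_{a,b}\pi_{ab}\,c(x_a,x_b)$ over couplings $\pi$ of $p$ and $\nu$. Since $0\le c\le1$, the function $W$ is $1$-Lipschitz in each argument with respect to $\TV$.

\begin{prop}\label{prop:labels}
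For $R>0$ and $\epsilon\in(0,1)$ there are $K\ge2$, points $x_1,\dots,x_K$, a continuous map $\psi:\XX\to\Delta$ and $\rho<\infty$ such that the following holds for all $\mu$ and all $P\in\cP(\cG_R)$. Put $p(s)=\int\psi\,dP_s$ and $J(\nu)=E\,W(p(S),\nu)$.
\begin{enumerate}
\item[(a)] Each coordinate $p_a$ belongs to $\cG$, and $\|p_a\|\le\rho$.
\item[(b)] If $A$ is drawn from $\psi(X)$, then $E\,c(X,Z)\le E\,c(x_A,Z)+\epsilon$ for every $\XX$-valued $Z$.
\item[(c)] $\min_{\nu\in\Delta}J(\nu)\le D^*(P)+2\epsilon$.
\end{enumerate}
\end{prop}
\begin{proof} See Appendix~\ref{app:labels}. \end{proof}

It remains to convert labels with the unknown laws $p(S_i)$ into i.i.d.\ labels with a target law $\nu$, at a cost close to $W(p(S_i),\nu)$.

\section{Exact independence from a Gaussian sketch}\label{sec:exact}
Let $\Aff=\{g\in\R^K:\sum_ag_a=1\}$ and $\Pi=I-K^{-1}\bm1\bm1^\top$. A point $g\in\Aff$ may have negative coordinates. It satisfies $|g^+|_1=1+|g^-|_1$, and we associate with it the probability vector $q(g)=g^+/|g^+|_1$.

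\subsection{Calibrating one label}
The following procedure takes $g\in\Aff$, a label $a$ and a variance $\ell>0$.

\paragraph{Calibration.}
\begin{enumerate}
\item \emph{Move.} Draw a fresh standard exponential $\zeta$. Translate $g$ in the direction of the $a$th column of $\Pi$ until its $a$th coordinate has increased from $g_a$ to $\sqrt{(g_a^+)^2+2\ell(1-1/K)\zeta}$.
\item \emph{Stop or restart.} At the new point $g$, return $(g,a)$ with probability $1/|g^+|_1$. Otherwise draw a new label $a$ from $g^-/|g^-|_1$ and go back to Step~1.
\end{enumerate}

\begin{prop}\label{prop:cal}
Calibration terminates almost surely from every input. Let $p\in\Delta$ be arbitrary, let $G\sim\cN(p,\ell\Pi)$ and $A\sim p$ be independent, and let $(G',A')$ be the output for the input $(G,A)$. Then
\[
G'\sim\cN(p,\ell\Pi)\qquad\text{and}\qquad \Law(A'\mid G')=q(G').
\]
The expected number of restarts, the probability that $A'\neq A$, and $E\,\TV(q(G'),p)$ are each at most $K\sqrt\ell/2$.
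\end{prop}
\begin{proof} See Appendix~\ref{app:cal}. \end{proof}

Before calibration, the conditional law of the label given the estimate is the unknown vector $p$. Afterwards it is the known vector $q(G')$, which can be transported exactly to any target.

\subsection{Processing a stream}
\begin{defn}[Sketch]
A sketch is a random function $\Theta:\Ss\to\Aff$ together with a known covariance function $\Gamma$. It is \emph{exact} if $\Theta$ is a Gaussian process with mean $s\mapsto p(s)$ and $\mathrm{Cov}(\Theta(s),\Theta(s'))=\Gamma(s,s')\Pi$.
\end{defn}
Given a sketch and a target $\nu\in\Delta$, the $i$th record is processed as follows.

\paragraph{Release.}
\begin{enumerate}
\item Draw $A_i$ from $\psi(X_i)$ and put $\ell_i=\Gamma(S_i,S_i)$. If $\ell_i>1$, draw $B_i$ from $\nu$ and go to Step~4.
\item Calibrate $(G,A_i)$, where $G=\Theta(S_i)$, with variance $\ell_i$. With the output $(G',A')$, update
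\begin{equation}\label{eq:update}
\Theta\leftarrow\Theta+\frac{\Gamma(S_i,\cdot)}{\ell_i}\,(G'-G).
\end{equation}
If $\ell_i=0$, put $(G',A')=(G,A_i)$ and leave $\Theta$ unchanged.
\item Let $\pi$ be the lexicographically first optimal coupling of $q(G')$ and $\nu$. Draw $B_i$ from row $A'$ of $\pi$, normalized, or from $\nu$ if that row is zero.
\item Release $Z_i=x_{B_i}$.
\end{enumerate}

\begin{prop}\label{prop:stream}
Fix any sequence $s_1,s_2,\ldots\in\Ss$ of sensitive features and let $X_i\sim P_{s_i}$ be independent. Suppose that the initial sketch is exact and independent of the $X_i$. Then $B_1,B_2,\dots$ are i.i.d.\ with law $\nu$, and
\[
E\,c(x_{A_i},x_{B_i})\le W(p(s_i),\nu)+K\sqrt{\ell_i\wedge1}\qquad\text{for every }i .
\]
\end{prop}
\begin{proof} See Appendix~\ref{app:stream}. \end{proof}

The size of the noise in an exact sketch affects only the distortion. Independence is exact at every noise level.

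\section{Generating oblivious streams from data}\label{sec:data}
Data give us only an approximately exact sketch. By the data processing inequality, the total variation error of the whole release is at most that of the initial sketch.

\subsection{Building a sketch}
We use two constructions. The first adds Gaussian process noise to a kernel ridge estimate of $p$ and works for every kernel. The second starts from pure noise and uses each observation to lower the variance slightly. It gives the sharp rate. Their noise levels are governed, respectively, by
\[
v_1(n,\eta)=\frac{\gamma(\sqrt n)}{\eta^2\sqrt n},\qquad v_2(n,\eta)=\frac{\gamma(n/\eta^2)\log^3(n/\eta)}{n}.
\]

\begin{prop}\label{prop:sketch}
Let $n\ge K$, $\eta\in(0,1/2)$ and $v\in\{v_1,v_2\}$. From $n$ i.i.d.\ pairs with law $P\in\cP(\cG_R)$ one can construct a sketch $(\Theta,\Gamma)$, where $\Gamma$ depends only on the sensitive features of the sample, with two properties. Conditionally on those features, the law of $\Theta$ is within total variation $\eta$ of that of an exact sketch with covariance $\Gamma$. For an independent $S\sim\mu$,
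\[
E\bigl(\Gamma(S,S)\wedge1\bigr)\le C\,v(n,\eta),
\]
where $C$ depends only on $K$ and $\rho$.
\end{prop}
\begin{proof} See Appendix~\ref{app:sketch}. \end{proof}

\subsection{Controlling dependence and distortion}
Split a reference sample of size $3n$ into three equal parts. The first yields the working sketch $\Theta$. The second yields another sketch $\widetilde\Theta$. From the third we take the sensitive features $\widetilde S_1,\dots,\widetilde S_n$ and minimize
\[
\widehat J(\nu)=\frac1n\sum_{j=1}^nW\bigl(q(\widetilde\Theta(\widetilde S_j)),\nu\bigr),
\]
which is a linear program. Let $\widehat\nu$ be a minimizer, rounded to a nearest point of the grid $\Delta\cap n^{-1}\mathbb Z^K$. The stream is processed with the sketch $\Theta$ and the target $\widehat\nu$.

\begin{thm}\label{thm:main}
Let $R>0$ and $\epsilon\in(0,1)$. There is a constant $C$, independent of $n$, $\delta$ and $\mu$, with the following property. For $n\ge2$, $\delta\in(0,1/2)$ and $v\in\{v_1,v_2\}$ there is a mechanism with $3n$ reference pairs, not depending on $\mu$, such that for every $P\in\cP(\cG_R)$:
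\begin{enumerate}
\item[(i)] there is a law $Q$ on $\XX^{\mathbb N}$ with
\[
\sup_{\bm s\in\Ss^{\mathbb N}}\TV\bigl(\Law(\bZ\mid\bS=\bm s),Q\bigr)\le\delta/2,\qquad\text{and hence}\qquad\beta(\bZ,\bS)\le\delta;
\]
\item[(ii)] $\displaystyle\sup_{i\ge1}E\,c(X_i,Z_i)\le D^*(P)+\epsilon+C\sqrt{v(n,\delta)+\frac{\log n}{n}}$.
\end{enumerate}
In particular, since $v_1(n,\delta)\to0$ as $n\to\infty$, Problem~\ref{prob:main} has a solution for $\cF=\cG_R$ and all $\epsilon,\delta>0$.
\end{thm}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

Part (i) holds at every sample size and for every sequence of sensitive features. It therefore survives arbitrary changes in the law of $S$ after deployment, as long as the conditional laws $P_s$ stay the same.

\paragraph{Computation.}
The sketch is always a Gaussian process draw plus a finite combination of kernel functions, and the draw can be sampled at each $S_i$ when it arrives. In real arithmetic, the $i$th release requires linear algebra of size polynomial in $K$ and $n+i$, one $K\times K$ transport problem, and one calibration. For an exact sketch the calibration takes at most $1+K/2$ moves on average.

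\subsection{Dispensing with the reference sample}
Theorem~\ref{thm:main} does not protect the sensitive features of the reference sample, since they influence $\widehat\nu$. We can instead hide reference batches at secret positions in the stream and refine the labels over time.

\begin{thm}\label{thm:noref}
For every $\mu$, $R>0$ and $\delta\in(0,1)$ there is a mechanism without a reference sample such that
\[
\sup_{P\in\cP(\cG_R)}\beta(\bZ,\bS)\le\delta\qquad\text{and}\qquad
\limsup_{i\to\infty}\sup_{P\in\cP(\cG_R)}\bigl(E\,c(X_i,Z_i)-D^*(P)\bigr)\le0 .
\]
The mechanism depends on $\mu$ only through an upper bound of order $o(t)$ on $\gamma(t)$.
\end{thm}
\begin{proof} See Appendix~\ref{app:noref}. \end{proof}

\section{Lower bounds on the dependence}\label{sec:lower}
Fix distinct points $x_+,x_-\in\XX$ and put $c_\pm=\min_z\max\{c(x_+,z),c(x_-,z)\}>0$. Let $P_0$ be the law under which $X$ is uniform on these two points and independent of $S$. Then $P_0\in\cP(\cF)$ and $D^*(P_0)=0$. The next result says that a mechanism which is faithful under $P_0$ cannot suppress many more directions of dependence than it has records.

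\begin{thm}\label{thm:lower}
Let $M\ge1$ and $0<\epsilon<c_\pm/(2M)$. There are an even integer $C_0$ and a constant $C_1$, independent of $n$, $\mu$ and $\cF$, with the following property. Let $m=C_0n$ and $r>0$. Suppose that $e_1,\dots,e_m$ are orthonormal functions of mean zero in $L^2(\mu)$ with
\[
\sum_{j\le m}e_j^2\le Mm\ \text{ on }\Ss,\qquad re_j\in\cF+\R\ \text{ for all }j .
\]
If a mechanism with $3n$ reference pairs satisfies $n^{-1}\sum_{i\le n}E\,c(X_i,Z_i)\le\epsilon$ under $P_0$, then
\[
\sup_{P\in\cP(\cF)}\beta\bigl((Z_i)_{i\le n},(S_i)_{i\le n}\bigr)\ge\frac{\min\{1,r\sqrt n\}}{C_1}.
\]
This holds even if the mechanism knows $\mu$ and sees all $n$ records before releasing any.
\end{thm}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

Let $\delta_n^*(\epsilon)$ be the infimum of those $\delta$ for which Problem~\ref{prob:main}, with $\cF=\cG_R$, can be solved using $3n$ reference pairs.

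\begin{cor}\label{cor:rate}
Suppose that $\lambda_j\asymp j^{-2\alpha}$ with $\alpha>1/2$, and that the $L^2(\mu)$-normalized eigenfunctions satisfy $\sum_{j\le m}u_j^2\le M_0m$ for all $m$. For fixed $0<\epsilon<c_\pm/(4M_0)$, as $n\to\infty$,
\[
n^{1/2-\alpha}\ \lesssim\ \delta_n^*(\epsilon)\ \lesssim\ n^{1/2-\alpha}\log^{3\alpha}n .
\]
\end{cor}
\begin{proof} See Appendix~\ref{app:rate}. \end{proof}

The lower bound involves only the first $n$ releases. Up to logarithms, releasing infinitely many records therefore costs no more dependence than releasing $n$ of them. The corollary applies, with $\alpha=a/d$, to the Sobolev space of order $a>d/2$ on the $d$-dimensional torus with uniform $\mu$.

\paragraph{Examples.}
Let $\mu$ be uniform on $[0,1]^d$ and let $\cF$ be a Hölder ball of order $a$. If $a>d/2$, then $\cF$ is bounded in a Sobolev space of some order in $(d/2,a)$. This is an RKHS with bounded kernel, so Theorems~\ref{thm:main} and~\ref{thm:noref} apply. If $a\le d/2$, take for the $e_j$ the normalized sine and cosine at each of $m/2$ integer frequencies of size $O(m^{1/d})$, none zero and no two opposite. Then $M=1$ and $r\asymp m^{-a/d}$, and Theorem~\ref{thm:lower} bounds the dependence below by a constant, however large the reference sample is. Thus Problem~\ref{prob:main} is solvable for all $\epsilon,\delta>0$ exactly when $a>d/2$. The same argument applies to Lipschitz functions with $a=1$.

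The problem is also unsolvable for a ball of functions of bounded variation on $[0,1]$. Here Haar functions on $m$ equal intervals give $M=1$ and $r\asymp m^{-1/2}$. For binary features and the zero-one cost, both negative results hold for every $\epsilon<1/2$. They thus cover every mechanism that is better than a coin toss by a fixed margin.

\section{Discussion}\label{sec:disc}
The assumption that underlies conditional mean embeddings is enough to make an unlimited release jointly independent of the sensitive features, up to any prescribed error and at nearly optimal distortion. In the setting of Corollary~\ref{cor:rate} the error cannot be zero, and its optimal order is determined up to logarithms.

The result has limitations. The guarantee requires a correct model, a known bound $R$ and a private state. Response variables of the released records are covered only if they are included in $X$. The number of labels is a covering number of $\XX$, so the constants can grow exponentially with its dimension, and we have not evaluated the mechanism empirically. It remains open whether the logarithms in Corollary~\ref{cor:rate} can be removed, and exactly which convex classes $\cF$ admit a solution to Problem~\ref{prob:main}.

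\appendix

\section{Two auxiliary results}
\begin{lem}\label{lem:pot}
Let $S,S_1,\dots,S_n$ be i.i.d.\ with law $\mu$ and write $\varphi_j=\varphi(S_j)$. Let $t,w>0$, $V_0=I/t$ and $V_j=V_{j-1}+w_j\,\varphi_j\otimes\varphi_j$, where $w_j\in[0,w]$ is a function of $S_1,\dots,S_j$. Put $\ell_j=\Gamma_{V_{j-1}}(S_j,S_j)$. Then
\[
E\sum_{j\le n}\log(1+w_j\ell_j)\le\gamma(ntw),\qquad E\bigl(\Gamma_{V_n}(S,S)\wedge1\bigr)\le\frac1n\sum_{j\le n}E(\ell_j\wedge1).
\]
\end{lem}
\begin{proof}
By the determinant formula for rank-one updates, the first sum equals $\log\det(tV_n)$. This is at most $\log\det(I+tw\sum_j\varphi_j\otimes\varphi_j)$. The map $T\mapsto\log\det(I+T)$ is concave on positive trace-class operators, so Jensen's inequality gives the first claim. For the second, $V_n^{-1}\preceq V_{j-1}^{-1}$, and $(V_{j-1},S)$ has the same law as $(V_{j-1},S_j)$.
\end{proof}

\begin{lem}\label{lem:sharp}
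Let $\ell>0$, let $m\ge1$ be an integer, and put
\[
\tau=\frac{\ell^2}{648\,m^3(1+\ell)},\qquad \ell'=\ell-\tau .
\]
There is a randomized map $(G,Y)\mapsto G'$, depending only on $\ell$ and $m$, with the following property. If $Y\in[0,1]$ has mean $\theta$ and is independent of $G\sim\cN(\theta,\ell)$, then $\TV(\Law(G'),\cN(\theta,\ell'))\le e^{-m}$.
\end{lem}
\begin{proof}
Put $L=3\sqrt{m(1+\ell)}$ and $h=\ell/(3mL)$, so that $\tau=h^2/8$. Let $\mathsf n$ and $\mathsf n_*$ be the densities of $\cN(\theta,\ell)$ and $\cN(\theta,\ell')$, and let $\xi$ be standard normal.

\textbf{(a)} We first construct a signed measure that lowers the variance. The function $F(y)=\exp(\frac14\arcsin^2\sqrt y)$ has a power series on $[0,1]$ with nonnegative coefficients, whose sum is $e^{\pi^2/16}<2$. Let $F_m$ be its Taylor polynomial of degree $m$. Define $\kappa$ by its Fourier transform $\widehat\kappa(\omega)=F_m(\sin^2(h\omega/2))$. Now $\sin^2(h\omega/2)$ is the transform of the measure with masses $-\frac14,\frac12,-\frac14$ at $-h,0,h$. Hence $\kappa$ is symmetric, is supported in $[-mh,mh]$, has mass one, and has total variation norm at most $2$. Moreover,
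\[
|\widehat\kappa(\omega)-e^{\tau\omega^2/2}|\le2e^{\tau\omega^2/2}(h\omega/2)^{2m+2}.
\]
For $|h\omega|\le\pi$ this is the Taylor remainder bound, because $F(\sin^2(h\omega/2))=e^{\tau\omega^2/2}$. For $|h\omega|>\pi$ it follows from $0\le\widehat\kappa\le F(1)\le e^{\tau\omega^2/2}$. Fourier inversion gives
\begin{equation}\label{eq:sup}
\|\mathsf n*\kappa-\mathsf n_*\|_\infty\le\frac{2\,(2m+1)!!}{\sqrt{2\pi\ell'}}\Bigl(\frac{h^2}{4\ell'}\Bigr)^{m+1}\le\frac{81^{-m-1}}{\sqrt{\ell'}} .
\end{equation}
Here we used $(2m+1)!!\le(m+1)^{m+1}$, $\ell'\ge\ell/2$ and $h^2/\ell\le1/(81m^3)$.

\textbf{(b)} We now implement $\kappa$ with the help of $Y$. Let $u$ be the uniform density on $[-mh,mh]$, and let $\ell\, b$ be the distribution function of the signed measure $\kappa-u$. This measure is symmetric, has mass zero, and has norm at most $3$. So $b$ vanishes outside $[-mh,mh]$, has integral zero, and satisfies $|b|\le3/(2\ell)$. The last bound says that $L|b|\le u$. Let $y$ be $Y-G$ clipped to $[-L,L]$. Then $u+yb$ is a probability density, and we obtain $G'$ by adding a draw from it to $G$.

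If we ignore the clipping and use $(\theta-g)\mathsf n(g)=\ell\,\mathsf n'(g)$, the expression for the density of $G'$ becomes
\[
\mathsf n*u+\ell\,\mathsf n'*b=\mathsf n*u+\mathsf n*(\kappa-u)=\mathsf n*\kappa .
\]
Since $\|b\|_1\le1/L$ and $L\ge1+2\sqrt{m\ell}$, clipping changes this function in $L^1$ by at most
\[
L^{-1}E(|Y-G|-L)^+\le E(|\xi|-2\sqrt m)^+\le e^{-2m}.
\]
The total variation distance is the integral of the positive part of $\mathsf n_*$ minus the density of $G'$. Apply \eqref{eq:sup} within distance $2\sqrt{m\ell'}$ of $\theta$, and $P(|\xi|>2\sqrt m)\le e^{-2m}$ elsewhere. The distance is then at most $2e^{-2m}+4\sqrt m\,81^{-m-1}\le e^{-m}$.
\end{proof}

\section{Proofs}
\subsection{Proof of Proposition~\ref{prop:labels}}\label{app:labels}
\begin{proof}
Consider the continuous pseudometric
\[
\omega(x,x')=\sup_z\max\{|c(x,z)-c(x',z)|,\,|c(z,x)-c(z,x')|\}\le1 .
\]
Cover $\XX$ by open $\omega$-balls of radius $\epsilon/2$ with centers $x_1,\dots,x_K$, where $K\ge2$. Let $(\chi_a)$ be a subordinate continuous partition of unity, and put $\widetilde\chi_a=(1-\epsilon/4)\chi_a+\epsilon/(4K)$. Choose $h_a\in\cH$ with $\|h_a-\widetilde\chi_a\|_\infty\le\epsilon/(8K)$ and define
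\[
\psi_a=h_a+K^{-1}\Bigl(1-\sum_bh_b\Bigr).
\]
These functions sum to one, and $\|\psi_a-\widetilde\chi_a\|_\infty\le\epsilon/(4K)$. Hence $0\le\psi_a\le\chi_a+\epsilon/(2K)$, and
\begin{equation}\label{eq:quant}
\sum_a\psi_a(x)\,\omega(x,x_a)\le\epsilon\qquad\text{for all }x .
\end{equation}
This proves (b).

For (a), write $\psi_a$ as a constant plus some $h\in\cH$. Then $p_a$ is a constant plus some $f\in\cG$ with $\|f\|_\infty\le\|f\|\le R\|h\|$. Since $0\le p_a\le1$, this constant is at most $1+R\|h\|$ in absolute value. As $1\in\cG$, the claim follows.

For (c), let $Z$ be independent of $S$. Draw $A$ from $\psi(X)$ and $B$ from $\psi(Z)$ with fresh randomness, and let $\nu=\Law(B)$. Given $S$, the pair $(A,B)$ is a coupling of $p(S)$ and $\nu$. By \eqref{eq:quant}, $J(\nu)\le E\,c(x_A,x_B)\le E\,c(X,Z)+2\epsilon$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cal}}\label{app:cal}
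\begin{proof}
Let $\Pi_a$ be the $a$th column of $\Pi$ and put $\sigma^2=\ell(1-1/K)$.

\textbf{(a)} \emph{Termination.} A move from $g$ to $g'$ changes the squared Euclidean norm by
\[
\frac{(g'_a-1/K)^2-(g_a-1/K)^2}{1-1/K}\le\frac{(g'_a)^2-g_a^2}{1-1/K}\le2\ell\zeta ,
\]
where we used $g'_a\ge g_a$. Starting from $g$, the probability of stopping after the $j$th move, if it is reached, is therefore at least $(K|g|_2^2+2K\ell\sum_{k\le j}\zeta_k)^{-1/2}$. By the law of large numbers these bounds are almost surely not summable. Conditioning on the $\zeta_k$ shows that the procedure stops almost surely.

\textbf{(b)} \emph{The identity \eqref{eq:key}.} Let $\mathsf n$ be the $\cN(p_a,\sigma^2)$ density. The map in \eqref{eq:key} has transition density $\sigma^{-2}y\exp\{((x^+)^2-y^2)/(2\sigma^2)\}$ on $y>x^+$. Also,
\[
\frac{d}{dx}\Bigl(\sigma^2\,\mathsf n(x)\,e^{(x^+)^2/(2\sigma^2)}\Bigr)=(p_a+x^-)\,\mathsf n(x)\,e^{(x^+)^2/(2\sigma^2)} .
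\]
The image of $(p_a+x^-)\mathsf n(x)\,dx$ thus has, at $y>0$, the density
\[
\frac{y}{\sigma^2}e^{-y^2/(2\sigma^2)}\int_{-\infty}^y(p_a+x^-)\,\mathsf n(x)\,e^{(x^+)^2/(2\sigma^2)}\,dx=y\,\mathsf n(y).
\]

\textbf{(c)} \emph{One move.} For a function $w:\Aff\to[0,\infty)^K$, let $[w]$ be the measure on pairs $(g,a)$ given by $w_a(g)\,\cN(p,\ell\Pi)(dg)$. The input has law $[p]$, and we must show that the output has law $[q]$.

Under $\cN(p,\ell\Pi)$ the coordinate $G_a$ has law $\cN(p_a,\sigma^2)$. It is uncorrelated with, and hence independent of, the vector $G-G_a\Pi_a/(1-1/K)$. A move with label $a$ leaves this vector fixed and acts on $G_a$ as in (b). The Markov kernel $\mathsf M$ of Step~1 therefore satisfies
\[
([p]+[g^-])\,\mathsf M=[g^+].
\]
Step~2 consists of two sub-Markov kernels. The restart kernel $\mathsf R$ sends $(g,a)$ to $(g,b)$ with probability $g_b^-/|g^+|_1$. The stopping kernel $\mathsf E$ keeps $(g,a)$ with probability $1/|g^+|_1$. Consequently $[g^+]\mathsf R=[g^-]$ and $[g^+]\mathsf E=[q]$.

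\textbf{(d)} \emph{All moves.} Let $\Sigma_j=\sum_{k=0}^j[p](\mathsf M\mathsf R)^k$. Since $\Sigma_{j+1}=[p]+\Sigma_j\mathsf M\mathsf R$, induction and (c) give $\Sigma_j\le[p]+[g^-]$ for all $j$. The same bound holds for the limit $\Sigma_\infty$. The law of the output is
\[
\Sigma_\infty\mathsf M\mathsf E\le([p]+[g^-])\,\mathsf M\mathsf E=[q].
\]
Both sides are probability measures, so they are equal.

\textbf{(e)} \emph{The bounds.} The mass of $\Sigma_\infty$ is the expected number of moves, so the expected number of restarts is at most $E|G^-|_1$. The label can change only at a restart. For $g\in\Aff$ we have $q(g)\le g^+$, and thus
\[
|g^-|_1\le\sum_a(p_a-g_a)^+=\tfrac12|g-p|_1,\qquad \TV(q(g),p)\le\sum_a(g_a-p_a)^+=\tfrac12|g-p|_1 .
\]
Finally, $E|G'-p|_1=E|G-p|_1\le K\sqrt\ell$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stream}}\label{app:stream}
\begin{proof}
Let $\Theta_i$ be the sketch after $i$ records. We show by induction that $B_1,\dots,B_i,\Theta_i$ are independent, that each $B_j$ has law $\nu$, and that $\Theta_i$ is exact.

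If $\ell_i>1$, the induction step and the cost bound are immediate. If $\ell_i=0$, then $G=p(s_i)$ almost surely, so $B_i$ is obtained from $A_i$ alone by optimal transport, and both claims hold again. Otherwise write
\[
\Theta_{i-1}=U+\frac{\Gamma(s_i,\cdot)}{\ell_i}\,G,\qquad G=\Theta_{i-1}(s_i).
\]
The Gaussian process $U$ is uncorrelated with $G$ and therefore independent of it. The pair $(G',B_i)$ is generated from $(G,A_i)$ and fresh randomness, so it is independent of $(U,B_1,\dots,B_{i-1})$. By Proposition~\ref{prop:cal}, $G'$ has the law of $G$, and $A'$ has conditional law $q(G')$ given $G'$. Hence, given $G'$, the pair $(A',B_i)$ has law $\pi$. In particular $B_i$ has law $\nu$ and is independent of $G'$. Since $\Theta_i=U+\Gamma(s_i,\cdot)G'/\ell_i$, the induction step is complete. Moreover,
\[
E\,c(x_{A_i},x_{B_i})\le P(A'\ne A_i)+E\,W(q(G'),\nu)\le W(p(s_i),\nu)+K\sqrt{\ell_i}.\qedhere
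\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sketch}}\label{app:sketch}
\begin{proof}
Put $n'=\lfloor n/K\rfloor$, $\eta'=\eta/K$ and $t=(1+\rho)^2/\eta'^2$. Assign $n'$ separate observations to each coordinate. For coordinate $a$, write $f=p_a$ and denote its data by $(S_j,Y_j)_{j\le n'}$, where $Y_j=\psi_a(X_j)$. Thus $Y_j\in[0,1]$ has conditional mean $f(S_j)$. In the notation of Lemma~\ref{lem:pot}, we construct a process whose law, given the $S_j$, is within $\eta'$ of $\GP(f,\Gamma_a)$, where $\Gamma_a=\Gamma_{V_{n'}}$.

\textbf{(a)} \emph{The case $v=v_1$.} Take $w_j=w=1/(t\sqrt{n'})$ and $\widehat f=wV_{n'}^{-1}\sum_jY_j\varphi_j$, and draw from $\GP(\widehat f,\Gamma_a)$. We have
\[
\widehat f-f=t^{-1}V_{n'}^{-1}\Bigl(\frac1{\sqrt{n'}}\sum_j(Y_j-f(S_j))\varphi_j-f\Bigr).
\]
Since $V_{n'}\succeq I/t$, the conditional mean of $\|V_{n'}^{1/2}(\widehat f-f)\|$ is at most $(1+\rho)/\sqrt t=\eta'$. The required accuracy follows from \eqref{eq:cm} and the convexity of total variation. Also $w\ell_j\le1$, so $w\ell_j\le2\log(1+w\ell_j)$. Lemma~\ref{lem:pot} gives
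\[
E(\Gamma_a(S,S)\wedge1)\le2t\,\gamma(\sqrt{n'})/\sqrt{n'} .
\]

\textbf{(b)} \emph{The case $v=v_2$.} Let $m=\lceil\log(2n'/\eta')\rceil$. Start from $\Theta_0\sim\GP(0,\Gamma_{V_0})$, which by \eqref{eq:cm} is within $\eta'/2$ of $\GP(f,\Gamma_{V_0})$. At step $j$, apply Lemma~\ref{lem:sharp} to $G=\Theta_{j-1}(S_j)$ and $Y_j$ with variance $\ell_j$. This yields $G'$ and $\ell_j'$. Put
\[
\Theta_j=\Theta_{j-1}+\frac{k_j}{\ell_j}(G'-G),\qquad w_j=\frac1{\ell_j'}-\frac1{\ell_j}\le1,\qquad\text{where }k_j=\Gamma_{V_{j-1}}(S_j,\cdot).
\]
If $\ell_j=0$, skip the step and put $w_j=0$.

Suppose that the input of step $j$ has law exactly $\GP(f,\Gamma_{V_{j-1}})$. Then $\Theta_{j-1}-k_jG/\ell_j$ is independent of $(G,Y_j)$. By Lemma~\ref{lem:sharp}, the output is within $e^{-m}$ of a Gaussian process with mean $f$ and covariance
\[
\Gamma_{V_{j-1}}-\frac{\ell_j-\ell_j'}{\ell_j^2}\,k_j\otimes k_j=\Gamma_{V_j},
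\]
where the equality is the Sherman--Morrison formula. By the triangle and data processing inequalities, the total error is at most $\eta'/2+n'e^{-m}\le\eta'$. Furthermore,
\[
\log(1+w_j\ell_j)=\log\frac{\ell_j}{\ell_j'}\ge\frac{\ell_j-\ell'_j}{\ell_j}\ge\frac{\ell_j\wedge1}{1296\,m^3}.
\]
Lemma~\ref{lem:pot} now gives $E(\Gamma_a(S,S)\wedge1)\le1296\,m^3\gamma(n't)/n'$.

\textbf{(c)} \emph{Assembling the coordinates.} Let $\Gamma=\sum_a\Gamma_a$. Add an independent $\GP(0,\Gamma-\Gamma_a)$ process to the $a$th coordinate, and project the resulting vector orthogonally onto $\Aff$. Given the sensitive features, the coordinates are independent before the projection. If they had the laws $\GP(p_a,\Gamma)$, the result would be an exact sketch. The error is therefore at most $K\eta'=\eta$. The variance bound follows by summing over $a$ and using $n'\ge n/(2K)$ and the growth properties of $\gamma$.
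\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Apply Proposition~\ref{prop:labels} with $\epsilon/4$. If $n<K$, release a constant; then (i) is trivial, and (ii) holds for $C$ large enough. Otherwise build both sketches with accuracy $\eta=\epsilon\delta/6$. Put $\bar\ell=E(\Gamma(S,S)\wedge1)$. By Proposition~\ref{prop:sketch}, $\bar\ell$ is at most a constant times $v(n,\delta)$.

\textbf{(a)} Condition on the sensitive features of the first part of the reference sample and on $\widehat\nu$. Call the run \emph{ideal} if the working sketch is replaced by an exact one with the same covariance. For every sequence $\bm s$, this replacement changes the joint law of the stream, the labels and the outputs by at most $\eta$. By Proposition~\ref{prop:stream}, the output labels of the ideal run are i.i.d.\ with law $\widehat\nu$. Averaging over the conditioning gives a law $Q$ that does not depend on $\bm s$. Since $\eta\le\delta/2$, the first claim in (i) follows. The marginal law of $\bZ$ is then also within $\delta/2$ of $Q$, which gives the second.

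\textbf{(b)} We compare $\widehat J$ with $J$. By Propositions~\ref{prop:cal} and~\ref{prop:sketch} and Jensen's inequality,
\[
E\,\TV\bigl(q(\widetilde\Theta(\widetilde S_j)),p(\widetilde S_j)\bigr)\le\eta+\tfrac K2\sqrt{\bar\ell}.
\]
The grid has at most $(n+1)^K$ points, and every element of $\Delta$ is within total variation $K/n$ of it. The Lipschitz property of $W$ and Hoeffding's maximal inequality give
\[
E\sup_\nu|\widehat J(\nu)-J(\nu)|\le\eta+\tfrac K2\sqrt{\bar\ell}+\frac{2K}n+\sqrt{\frac{\log(2(n+1)^K)}{2n}} .
\]
Also $J(\widehat\nu)\le\min J+2\sup|\widehat J-J|+K/n$.

\textbf{(c)} Proposition~\ref{prop:labels}(b), comparison with the ideal run, and Proposition~\ref{prop:stream} give
\[
E\,c(X_i,Z_i)\le\epsilon/4+\eta+E\,J(\widehat\nu)+K\sqrt{\bar\ell}.
\]
By (b) and Proposition~\ref{prop:labels}(c), this is at most
\[
D^*(P)+3\epsilon/4+3\eta+2K\sqrt{\bar\ell}+C\sqrt{(\log n)/n}.
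\]
Since $3\eta\le\epsilon/4$, this proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noref}}\label{app:noref}
\begin{proof}
For $b\ge1$ let $\delta_b=\delta2^{-b-1}$. By the proof of Theorem~\ref{thm:main} with $v=v_1$, there is a mechanism $\mathcal M_b$ with $3n_b$ reference pairs, sketch accuracy at most $\delta_b/2$, and excess distortion at most $1/b$. Its target $\widehat\nu_b$ takes at most $m_b<\infty$ values. Put $N_b=\lceil m_b/\delta_b^2\rceil$.

Divide the stream into consecutive blocks numbered $0,1,\dots$, where block $b-1$ consists of $N_b$ batches of size $3n_b$. Choose one of these batches uniformly and privately, and use it as the reference sample of $\mathcal M_b$. In block $0$, release a constant. In block $b\ge1$, the records of the chosen batch receive independent output labels drawn from $\widehat\nu_b$, and all other records are processed by $\mathcal M_b$. A record in block $b$ then has excess distortion at most $1/b+1/N_{b+1}$, which tends to zero.

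For the dependence, replace every working sketch by an exact one. The non-sensitive features used to build a working sketch are used nowhere else. So the replacement changes the law of $(\bZ,\bS)$ by at most $\sum_b\delta_b/2$, and it changes $\beta(\bZ,\bS)$ by at most $\sum_b\delta_b=\delta/2$.

In the ideal run, condition on $\bS$, on the chosen positions and on all targets. By Proposition~\ref{prop:stream}, the output labels are then independent, with law $\widehat\nu_b$ throughout block $b$. This law involves only the targets. Hence $\bS\to(\widehat\nu_b)_{b\ge1}\to\bZ$ is a Markov chain. Let $\bS^b$ denote the sensitive features of block $b$. The pairs $(\widehat\nu_b,\bS^{b-1})$ are independent over $b$, so in the ideal run
\[
\beta(\bZ,\bS)\le\sum_{b\ge1}\beta(\widehat\nu_b,\bS^{b-1}).
\]
For each value $\nu$, the probability $P(\widehat\nu_b=\nu\mid\bS^{b-1})$ is an average of $N_b$ i.i.d.\ variables in $[0,1]$, one for each batch. Its variance is at most $P(\widehat\nu_b=\nu)/N_b$. Therefore
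\[
\beta(\widehat\nu_b,\bS^{b-1})\le\frac12\sum_\nu\sqrt{P(\widehat\nu_b=\nu)/N_b}\le\frac12\sqrt{m_b/N_b}\le\delta_b .
\]
The total dependence is at most $\delta/2+\sum_b\delta_b=\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Identify $x_\pm$ with $\pm1$, and number the reference pairs $n+1,\dots,4n$. Let $U_i\in\{\pm1\}$ minimize $c(\cdot,Z_i)$ over the two points. If $U_i\ne X_i$, then $c(X_i,Z_i)\ge c_\pm$. Hence $n^{-1}\sum_{i\le n}P_0(U_i\ne X_i)\le\epsilon/c_\pm$. Put $\kappa=1-2M\epsilon/c_\pm>0$ and choose an even $C_0\ge16/\kappa^2$. Define
\[
T_j=\frac1{\sqrt n}\sum_{i\le n}e_j(S_i)U_i,\qquad L_j=\frac1{\sqrt n}\sum_{i\le4n}e_j(S_i)X_i .
\]
We write $E_0$ for expectation under $P_0$, and $\bar E$ when $j$ is also averaged over $1,\dots,m$.

\textbf{(a)} \emph{Correlation.} Let $H(s,s')=m^{-1}\sum_je_j(s)e_j(s')$. Then $0\le H(s,s)\le M$, $E\,H(S_1,S_1)=1$ and $E\,H(S_1,S_2)^2=1/m$. We have
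\[
\bar E\,T_jL_j=\frac1n\sum_{i\le n}E_0\bigl(H(S_i,S_i)U_iX_i\bigr)+\frac1n\sum_{i\le n}E_0\Bigl(U_i\sum_{k\le 4n,\,k\ne i}H(S_i,S_k)X_k\Bigr).
\]
The first term is at least $\kappa$. Under $P_0$ the $X_k$ are independent signs, independent of the sensitive features. By the Cauchy--Schwarz inequality, the second term is at most $\sqrt{4n/m}\le\kappa/2$ in absolute value. Thus $\bar E\,T_jL_j\ge\kappa/2$.

\textbf{(b)} \emph{Moments.} We have $E_0L_j^2=4$. Since $E\,e_j(S)^4\le Mm$, we also have $E_0L_j^4\le48+4MC_0$. Let $F_i=m^{-1/2}(e_j(S_i))_{j\le m}$. Whatever the signs $U_i$ are,
\[
\Bigl(\frac nm\sum_jT_j^2\Bigr)^{1/2}=\Bigl|\sum_{i\le n}U_iF_i\Bigr|_2\le\sup_{|y|_2\le1}\sum_{i\le n}|\langle F_i,y\rangle| .
\]
Symmetrization and contraction \citep[Lemma~6.3 and Theorem~4.12]{LT91} give, with independent random signs $\sigma_i$,
\[
E\sup_{|y|_2\le1}\Bigl|\sum_{i\le n}\bigl(|\langle F_i,y\rangle|-E|\langle F_i,y\rangle|\bigr)\Bigr|^2\le16\,E\Bigl|\sum_{i\le n}\sigma_iF_i\Bigr|_2^2=16n .
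\]
Also $nE|\langle F_1,y\rangle|\le n/\sqrt m\le\sqrt n$. It follows that $\bar E\,T_j^2\le25$.

\textbf{(c)} \emph{A bounded test.} Let $\widetilde T_j$ be $T_j$ clipped to $[-t,t]$. By the inequalities of Hölder and Markov,
\[
|\bar E\,(T_j-\widetilde T_j)L_j|\le5\,(48+4MC_0)^{1/4}(25/t^2)^{1/4}.
\]
Fix $t\ge16/\kappa$ so large that the right side is at most $\kappa/4$.

Let $g_j$ be the integral of $\widetilde T_j$ over $(S_i)_{i\le n}$ with respect to $\mu^{\otimes n}$, with the $U_i$ held fixed. Under this integration $T_j$ has mean zero and variance one, so $|g_j|\le1/t$. Put $\Psi_j=\widetilde T_j-g_j$. Then $|\Psi_j|\le2t$ and
\[
\bar E\,\Psi_jL_j\ge\kappa/2-\kappa/4-2/t\ge\kappa/8 .
\]
The variable $\Psi_j$ is a function of $(Z_i,S_i)_{i\le n}$, and it has mean zero under every product law whose second marginal is $\mu^{\otimes n}$. Let $\beta^*$ denote the supremum in the theorem. Then $|E_P\Psi_j|\le4t\beta^*$ for all $P\in\cP(\cF)$.

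\textbf{(d)} \emph{Perturbing $P_0$.} Put
\[
\tau=\min\Bigl\{\frac{\kappa}{128t},\ \frac1{\sqrt{MC_0}},\ \frac{2r\sqrt n}{\|\phi(x_+)-\phi(x_-)\|}\Bigr\},\qquad f_j=\frac{\tau e_j}{\sqrt n}.
\]
Then $|f_j|\le1$. Let $P_j$ be the law under which $X\in\{\pm1\}$ and $E(X\mid S)=f_j(S)$. For $\|h\|\le1$, the conditional mean of $h(X)$ is a constant plus $\frac12(h(x_+)-h(x_-))f_j$. Hence $P_j\in\cP(\cF)$.

The likelihood ratio of the $4n$ pairs is $\Lambda_j=\prod_{i\le4n}(1+f_j(S_i)X_i)$. The terms in the expansion of this product are orthogonal under $P_0$. Since $\tau\le1/2$,
\[
E_0(\Lambda_j-1-\tau L_j)^2=(1+\tau^2/n)^{4n}-1-4\tau^2\le16\tau^4 .
\]
Together with (c), this gives
\[
8t\beta^*\ge\bar E\,\Psi_j(\Lambda_j-1)\ge\frac{\tau\kappa}8-8t\tau^2\ge\frac{\tau\kappa}{16},
\]
which proves the theorem.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}\label{app:rate}
\begin{proof}
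For the upper bound, the eigenvalue decay gives $\gamma(t)\lesssim t^{1/(2\alpha)}$. Let $\delta=B\,n^{1/2-\alpha}\log^{3\alpha}n$ with $B\ge1$. For large $n$ we have $\delta<1/2$ and $v_2(n,\delta)\lesssim B^{-1/\alpha}$, with a constant that does not depend on $B$. Apply Theorem~\ref{thm:main} with $\epsilon/2$ and choose $B$ large enough.

For the lower bound, the span of $u_1,\dots,u_{m+1}$ contains an $m$-dimensional subspace of functions with mean zero. An orthonormal basis $e_1,\dots,e_m$ of this subspace satisfies $\sum_je_j^2\le\sum_{j\le m+1}u_j^2\le2M_0m$. Each $e_j$ has $\cG$-norm at most $\lambda_{m+1}^{-1/2}$. Apply Theorem~\ref{thm:lower} with $M=2M_0$ and $r=R\sqrt{\lambda_{m+1}}\asymp n^{-\alpha}$.
\end{proof}

\end{document}
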